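\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Entropy production and optimal single-time fits of diffusion constants}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The best weighted fit of the square displacement of one free Brownian trajectory gives the diffusion constant with a relative variance close to $4/(d\ln T)$. We show that this is one case of a law relating precision to the entropy $\Sigma$ produced along the trajectory. We consider non-explosive overdamped motion in any known smooth medium whose mean entropy production is finite over finite time windows. A single-time fit is a ratio of two sums or integrals of functions of time and position, with a denominator of deterministic order of magnitude. For conservative forces we prove that such a fit can have an error $o(\varepsilon)$, uniformly over an interval of diffusion constants, if and only if $\varepsilon^2\Sigma$ diverges in probability uniformly there. An ergodic fit exists exactly when the Boltzmann weight is not normalizable. If $\Sigma$ self-averages to a regularly growing value $S$, the optimal asymptotic relative variance is $2/S$, an explicit two-step estimator attains it, and we find the optimal error exponent. These sharp results also hold in driven media when currents are admitted in the fit. The lower bounds require neither moments nor absence of bias. They follow from a sharp comparison between diffusions that share their density and current but differ in noise strength.
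\end{abstract}

\maketitle

Single particle tracking records the successive positions of one molecule or colloid, and the diffusion constant $D$ is among the first numbers extracted from such a record \cite{saxton}. When only one trajectory is available, averages over an ensemble must be replaced by averages over time, and the outcome fluctuates from one experiment to the next. For free Brownian motion (BM), estimators built on two-time data, such as squared increments, are well understood \cite{twotime}.

Single-time data behave differently. Boyer, Dean, Mej\'{\i}a-Monasterio and Oshanin \cite{bdmo} fitted the square displacement of a $d$-dimensional BM with a weight decaying as $t^{-\mu}$. They found that only $\mu=2$ gives an ergodic estimator, one that converges to $D$ as the observation time $T$ grows. Its relative variance vanishes as $4/(d\ln T)$. They later treated fractional BM and simulated motion in a random potential \cite{later}. This leaves open what decides, in a general medium, whether an ergodic single-time fit exists, and how precise the best one can be.

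The constant found in Ref.~\cite{bdmo} suggests an answer. A freely spreading particle produces the entropy $S\simeq(d/2)\ln T$, so that $4/(d\ln T)=2/S$. This is the combination that appears in thermodynamic uncertainty relations \cite{tur,transient}. In their transient form, which covers single-time observables \cite{ks,dg}, these relations bound a variance from below in terms of the mean entropy production and the response of a mean value to a change of speed. They are saturated by an observable constructed from the true dynamics \cite{ds,dg}. They do not settle the estimation problem, however. The saturating observable requires the unknown $D$. Also, variances and means can be dominated by rare trajectories, so a bound on them does not exclude a fit that is accurate on nearly every trajectory. Recent concentration inequalities for currents \cite{bebon} bound tails from above and do not exclude it either.

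In this paper we solve the estimation problem for the smooth media and the class of fits specified below. Theorem 1 gives an explicit estimator whose error is controlled by the entropy computed along the observed trajectory. Theorem 2 is the comparison inequality behind all our lower bounds. For conservative forces, Theorem 3 characterizes the attainable precisions and the media that admit an ergodic fit. When the entropy production self-averages, Theorem 4 gives the optimal variance and error exponent.

Let the particle $X_t$ start from a fixed point of a connected Riemannian manifold $\mathcal M$ without boundary, and move with the generator
\begin{equation}
DL,\qquad L=\Delta+f\cdot\nabla .
\end{equation}
Here $f$ is a smooth force, in units of the thermal energy. Any smooth positive diffusivity tensor in $\mathbb R^d$ is included, by taking its inverse as the metric. The metric and $f$ are known, and $D>0$ is not. The trajectory is observed on $[t_0,T]$, with $t_0>0$ fixed, and its law is $P_D$. Time integrals run over this window unless limits are shown.

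Let $p_t$ be the density of $X_t$ for $D=1$; it is smooth and positive for $t>0$. We assume throughout that the particle does not explode, i.e., does not leave all compact sets in a finite time, and that
\begin{equation}
\label{finite}
\int_s^{s'}dt\int_{\mathcal M}p_t\,|f-\nabla\ln p_t|^2<\infty,\qquad 0<s<s'<\infty .
\end{equation}
The left-hand side is the mean entropy produced between $s$ and $s'$. For a trial value $c>0$ of the diffusion constant, put
\begin{equation}
\label{fp}
\rho_c(t,x)=p_{ct}(x),\qquad u_c=f-\nabla\ln\rho_c,\qquad\text{so that}\qquad \partial_t\rho_c=-c\dv(\rho_cu_c),
\end{equation}
and define
\begin{equation}
\Sigma_c=\int f\circ dX_t-\ln\rho_c(T,X_T)+\ln\rho_c(t_0,X_{t_0}),
\end{equation}
where $\circ$ denotes the Stratonovich integral. Under $P_D$, the variable $\Sigma_D$ is the entropy produced along the trajectory \cite{seifert}.

An \emph{additive functional} is an expression
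\begin{equation}
\label{add}
F=\sum_{j=1}^n g_j(X_{t_j})+\int g(t,X_t)\,dt+\int w(t,X_t)\circ dX_t .
\end{equation}
The times $t_j\in[t_0,T]$ and the real Borel functions $g_j$ are arbitrary, $g$ is real, Borel and locally bounded, and $w$ is a smooth vector field. All of them, and $n$, may depend on $T$. We call $F$ \emph{single-time} if $w=0$. A gradient $w=\nabla\phi$ also gives a single-time functional, since its integral equals $\phi(T,X_T)-\phi(t_0,X_{t_0})-\int\partial_t\phi\,dt$.

We write $O_P(1)$ for a quantity that is bounded in $P_D$-probability as $T\to\infty$, uniformly over the values of $c$ and $D$ under consideration. These always lie in a compact subset of $(0,\infty)$, on which the constants $C$ may depend. A \emph{fit} is a ratio
\begin{equation}
\label{fit}
\tilde D=F/G,\qquad \ln|G|=O_P(1),
\end{equation}
of two additive functionals. It is single-time if both are. The condition on $G$ says that the denominator has a deterministic order of magnitude, which we scale to one. Weighted sums of square displacements are single-time fits with $G=1$.

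Our estimator is
\begin{equation}
\label{est}
D_f(c)=\frac{J_c}{Q_c},\qquad J_c=\int u_c\circ dX_t,\qquad Q_c=\int(\dv u_c+f\cdot u_c)\,dt ,
\end{equation}
with integrands evaluated at $(t,X_t)$. We also need $V_c=\int|u_c|^2dt$. If the force is conservative, $f=-\nabla U$, then $u_c$ is a gradient, and $J_c$, $Q_c$, $V_c$ and $\Sigma_c$ are all single-time. The trial value need not be close to the truth.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $c,D,S>0$ and $0<\theta<1$. With $P_D$-probability at least $1-2\exp(-\theta^2cS/D)$, simultaneously for all $T$ at which $\Sigma_c\ge S$, one has $Q_c>0$ and}
\begin{equation}
|D_f(c)-D|\le\frac{\theta}{1-\theta}\,(D+c).
\end{equation}

\noindent\emph{Proof.} For a diffusion with generator $\kappa\Delta+b\cdot\nabla$ and a smooth vector field $\xi$, It\^o's formula reads \cite{iw}
\begin{equation}
\label{ito}
\int\xi\circ dX_t=M[\xi]+\int(\kappa\dv\xi+b\cdot\xi)\,dt,
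\end{equation}
where $M[\xi]$ is a continuous local martingale with quadratic variation $2\kappa\int|\xi|^2dt$. Under $P_D$ we thus have $J_c=DQ_c+M_c$, with $M_c=M[u_c]$. Equation~(\ref{fp}) gives
\[
\Sigma_c=J_c-\int\partial_t\ln\rho_c\,dt=J_c+c\,(Q_c-V_c).
\]
Therefore
\begin{equation}
\label{key}
(D+c)\,Q_c=\Sigma_c+cV_c-M_c,\qquad D_f(c)-D=M_c/Q_c .
\end{equation}
Let $N$ be any continuous local martingale, started at zero, with quadratic variation $2DV$. The maximal inequality for the supermartingales $\exp[(\pm\eta N-\eta^2V)/D]$ yields
\begin{equation}
\label{mart}
P\{|N|\ge y+\eta V\text{ at some time}\}\le2e^{-y\eta/D},\qquad y,\eta>0 .
\end{equation}
Take $N=M_c$, $y=\theta S$ and $\eta=\theta c$. Outside the exceptional event, $|M_c|\le\theta(\Sigma_c+cV_c)$ whenever $\Sigma_c\ge S$. The claim follows from Eq.~(\ref{key}). \hfill$\square$
\medskip

We make two comments on this result. First, for free BM started at the origin, $u_c=x/(2ct)$ and the trial value drops out:
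\begin{equation}
D_f=\frac{1}{2d\ln(T/t_0)}\left[\int\frac{X_t^2}{t^2}\,dt+\frac{X_T^2}{T}-\frac{X_{t_0}^2}{t_0}\right].
\end{equation}
Up to end terms of order $1/\ln T$, this is the $\mu=2$ estimator of Ref.~\cite{bdmo}.

Second, a wrong trial value loses only a bounded amount of entropy:
\begin{equation}
\label{gibbs}
\Sigma_c\ge\Sigma_D-O_P(1).
\end{equation}
Indeed, $(\rho_c/\rho_D)(T,X_T)$ has mean one under $P_D$, so it exceeds $e^y$ with probability at most $e^{-y}$. The remaining term of $\Sigma_c-\Sigma_D$ is
\[
\ell_0=\ln(\rho_c/\rho_D)(t_0,X_{t_0}).
\]
By continuity and positivity of $p$, it is $O_P(1)$, and it tends to zero in probability if $c-D\to0$.

We now turn to lower bounds. The laws $P_c$ and $P_D$ are mutually singular for $c\ne D$, since the quadratic variation tells them apart. We connect them through a process that has the density and current of $P_c$ but the noise of $P_D$. Such processes come from stochastic mechanics \cite{nelson}, and they serve as auxiliary dynamics in proofs of uncertainty relations \cite{transient,ks}. The next lemma is standard in substance. We prove it because we assume no bounds at infinity.

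Fix $c$, and write $\rho=\rho_c$, $v=cu_c$ and $\dv_\rho\xi=\rho^{-1}\dv(\rho\xi)$. For $\kappa>0$ set
\[
\mathcal G_\pm=\kappa\dv_\rho\nabla\pm v\cdot\nabla .
\]
Let $P_{c,\kappa}$ be the law on $[t_0,T]$ of the diffusion with generator $\mathcal G_+$ and initial density $\rho(t_0,\cdot)$.

\medskip
\noindent\textbf{Lemma.} \emph{This diffusion does not explode and has density $\rho$ at all times. Read backwards in time, it is the diffusion with generator $\mathcal G_-$. Moreover $P_{c,c}=P_c$, and $dP_{c,D}/dP_D=e^{\ell}$, where $\ell$ is the additive functional}
\begin{equation}
\label{ell}
\ell=\ell_0+\frac{c-D}{2D}\,(J_c-DQ_c)-\frac{(c-D)^2}{4D}\,V_c .
\end{equation}

\noindent\emph{Proof.} Let $\Omega$ be a smooth relatively compact domain. Let $\alpha$ and $\beta$ solve $(\partial_t+\mathcal G_+)\alpha=0$ and $(-\partial_t+\mathcal G_-)\beta=0$ in $\Omega$ and vanish on its boundary. Since $\partial_t\rho=-\dv(\rho v)$, Green's formula gives
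\[
\frac{d}{dt}\int_\Omega\rho\alpha\beta=-\int_\Omega\dv(\rho v\alpha\beta)=0 .
\]
The transition operators of the two diffusions, killed on leaving $\Omega$, are therefore adjoint with respect to $\rho$. Hence the forward process from $\rho(t_0,\cdot)$ and the backward process from $\rho(t,\cdot)$ induce the same measure on paths that stay in $\Omega$ during $[t_0,t]$. Letting $\Omega\uparrow\mathcal M$, the same holds for paths that do not explode. In particular the forward density is at most $\rho$.

The drift of $\mathcal G_+$ is $\kappa f+(c-\kappa)u_c$. Stop the process on leaving $\Omega$ and compare it with the $\kappa L$ dynamics started from the same density. By Girsanov's theorem their relative entropy is at most $(c-\kappa)^2(4\kappa)^{-1}\iint\rho|u_c|^2$. This is finite by Eq.~(\ref{finite}) and independent of $\Omega$. The probability of leaving $\Omega$ before $T$ tends to zero for the $\kappa L$ dynamics, so by the entropy inequality it does so for $\mathcal G_+$ too. There is thus no explosion, and the claims on the density and the reversal follow. Girsanov's theorem then gives Eq.~(\ref{ell}). \hfill$\square$
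\medskip

The following inequality says that additive functionals can hardly distinguish $P_c$ from $P_{c,D}$, however long the trajectory is. Its proof uses forward and backward martingales, in the manner of Lyons and Zheng \cite{lz}.

\medskip
\noindent\textbf{Theorem 2.} \emph{Let $F$ be any additive functional, and let $z$ and $z'$ be the averages of $e^{iF}$ under $P_c$ and $P_{c,D}$. Then}
\begin{equation}
\label{pick}
|z-z'|^2\le r\,(1-|z|^2)(1-|z'|^2),\qquad r=\frac{(c-D)^2}{4cD}.
\end{equation}

\noindent\emph{Proof.} Both laws have continuous paths and the same one-time densities. By cutoff and smoothing, $F$ is therefore a limit in probability, under both laws at once, of functionals $\int g\,dt+\int w\circ dX_t$ with $g$ and $w$ smooth and compactly supported. It suffices to treat these.

Write $F=A_t+B_t$, where $A_t$ is accumulated before time $t$ and $B_t$ after it. Define
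\[
\chi(t,x)=\E_c\{e^{iB_t}\mid X_t=x\},\qquad \xi=\nabla\chi+iw\chi,\qquad H=\dv_\rho\xi+iw\cdot\xi .
\]
By the Feynman-Kac-It\^o formula and local parabolic regularity, $\chi$ is smooth, $|\chi|\le1$, $\chi(T,\cdot)=1$, and
\begin{equation}
\label{back}
\partial_t\chi+ig\chi+cH+v\cdot\xi=0 .
\end{equation}
Work under $P_{c,\kappa}$ and put $I=\int e^{iA_t}\xi\circ dX_t$. Converting to It\^o form with Eq.~(\ref{ito}), we get
\begin{equation}
\label{I1}
I=N+\int e^{iA_t}(\kappa H+v\cdot\xi)\,dt,
\end{equation}
where $N=\int e^{iA_t}dM[\xi]$. The term $iw\cdot\xi$ in $H$ comes from the covariation of $e^{iA_t}$ with $M[\xi]$.

We repeat this computation on the reversed path. Stratonovich integrals change sign under reversal. Thus $-B_t$ is the integral of the same field $w$ along the reversed path, up to an ordinary time integral. Since $e^{-iF}e^{iA_t}=e^{-iB_t}$, the Lemma gives
\begin{equation}
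\label{I2}
-e^{-iF}I=\hat N+\int e^{-iB_t}(\kappa H-v\cdot\xi)\,dt,
\end{equation}
where $\hat N$ is the final value of a local martingale of the reversed process, started at zero. Both martingales have quadratic variation $2\kappa\int|\xi|^2dt$, summed over real and imaginary parts. Multiplying Eq.~(\ref{I2}) by $e^{iF}$ and adding Eq.~(\ref{I1}), we find
\[
2\kappa\int e^{iA_t}H\,dt=-N-e^{iF}\hat N .
\]
The Stratonovich chain rule for $Y_t=e^{iA_t}\chi(t,X_t)$, together with Eqs.~(\ref{back}) and (\ref{I1}), now yields
\begin{equation}
\label{duhamel}
e^{iF}-Y_{t_0}=N+(\kappa-c)\int e^{iA_t}H\,dt=N-\frac{\kappa-c}{2\kappa}\left(N+e^{iF}\hat N\right).
\end{equation}
Neither $\E Y_{t_0}=z$ nor $\mathcal E=\E\int|\xi|^2dt$ depends on $\kappa$, because the one-time densities do not. For $\kappa=c$, the process $Y_t$ is a bounded martingale with total increment $N$. Hence
\[
2c\,\mathcal E=1-\E|Y_{t_0}|^2\le1-|z|^2 .
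\]
For $\kappa=D$, it follows that $N$ and $\hat N$ have mean zero and mean square $2D\mathcal E$. Averaging Eq.~(\ref{duhamel}) gives
\[
z'-z=-\frac{D-c}{2D}\,\E\{(e^{iF}-z')\hat N\}.
\]
As $\E|e^{iF}-z'|^2=1-|z'|^2$, the Cauchy-Schwarz inequality proves Eq.~(\ref{pick}). \hfill$\square$
\medskip

Equation~(\ref{pick}) has the form of the Schwarz-Pick inequality. The constant $r$ cannot be lowered. To see this, take free motion on a circle and $F=\sqrt{s/T}\int dX_t$. Then $z\to e^{-cs}$ and $z'\to e^{-Ds}$ as $T\to\infty$, and the ratio of the two sides tends to one as $s\to0$.

Additive functionals form a linear space, so Theorem 2 compares entire characteristic functions. We use two consequences, in which $c$, $D$ and the functionals may vary with $T$.

(i) If $r$ stays bounded, then $F\to0$ in probability under $P_c$ if and only if it does so under $P_{c,D}$.

(ii) If $r\to0$, the averages of $\varphi(F,G)$ under the two laws differ by $o(1)$, for every continuous compactly supported $\varphi$. Indeed, the joint characteristic functions differ by at most $\sqrt r$, and $\varphi$ is a uniform limit of Fourier transforms of integrable functions.

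To control $\ell$ we must relate $V_c$ to the entropy under $P_D$. Apply Eq.~(\ref{ito}) with $\xi=u_c$ to the process $P_D=P_{D,D}$ and to its reversal, and add. This gives
\begin{equation}
\label{fb}
2D\int\dv_{\rho_D}u_c\,dt=-M_c-\hat M_c,
\end{equation}
where $\hat M_c$ is a backward local martingale with quadratic variation $2DV_c$. The integrand equals $\dv u_c+f\cdot u_c-u_c\cdot u_D$. Hence
\begin{equation}
\label{QW}
Q_c=W-\frac{M_c+\hat M_c}{2D},\qquad W=\int u_c\cdot u_D\,dt .
\end{equation}
Inserting this in Eq.~(\ref{key}) and using Eq.~(\ref{mart}), we obtain, for each fixed $\eta>0$,
\begin{equation}
\label{star}
\left|(D+c)W-\Sigma_c-cV_c\right|\le\eta V_c+O_P(1).
\end{equation}
For $c=D$ this reads
\begin{equation}
\label{VD}
|DV_D-\Sigma_D|\le\eta V_D+O_P(1).
\end{equation}
Thus $\Sigma_D\ge-O_P(1)$, and by Eq.~(\ref{gibbs}) also $\Sigma_c\ge-O_P(1)$. Since $W\le\sqrt{V_cV_D}$, Eq.~(\ref{star}) with small $\eta$ gives $V_c\le CV_D+O_P(1)$. Therefore
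\begin{equation}
\label{Vc}
V_c\le C\,\Sigma_D+O_P(1).
\end{equation}

We can now determine which precisions are attainable. No homogeneity or scaling property of the medium is needed.

\medskip
\noindent\textbf{Theorem 3.} \emph{Let $f=-\nabla U$, $0<a<b$ and $\varepsilon=\varepsilon_T\in(0,1]$. The following are equivalent, with limits taken in $P_D$-probability as $T\to\infty$, uniformly in $D\in[a,b]$:}

\emph{(A) some single-time fit satisfies $(\tilde D-D)/\varepsilon\to0$;}

\emph{(B) $\varepsilon^2\Sigma_D\to\infty$.}

\noindent\emph{If $\int_{\mathcal M}e^{-U}=\infty$, these hold with $\varepsilon=1$, and $D_f(c)\to D$ almost surely for all $c$ and $D$. If $\int_{\mathcal M}e^{-U}<\infty$, no fit converges in probability to the true value for even two distinct values of $D$. Condition (B) remains necessary for arbitrary forces and arbitrary fits.}

\medskip
\noindent\emph{Proof.} We first prove that (B) is necessary, for any force and any fit $F/G$. Suppose that the fit has the precision in (A) and that (B) fails. Along a sequence of times $T$ and values $D$, we then have $P_D\{\varepsilon^2\Sigma_D\le K\}\ge\gamma$ for fixed $K,\gamma>0$. Choose $c\in[a,b]$ with $|c-D|=\varepsilon(b-a)/2$, and consider the additive functional
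\[
F'=(F-cG)/\varepsilon=G\,(\tilde D-c)/\varepsilon .
\]
It tends to zero under $P_c$, and hence under $P_{c,D}$ by (i).

Under $P_D$, in contrast, $1/F'=O_P(1)$. Applying Eq.~(\ref{mart}) to $(c-D)M_c$ in Eq.~(\ref{ell}), and then using Eq.~(\ref{Vc}), we also get $\ell\ge-C\varepsilon^2\Sigma_D-O_P(1)$. So there are fixed $K',\eta>0$ such that eventually $P_D\{\ell\ge-K',\ |F'|\ge\eta\}\ge\gamma/2$. This implies $P_{c,D}\{|F'|\ge\eta\}\ge e^{-K'}\gamma/2$, a contradiction.

We next prove that (B) is sufficient. Theorem 1 and Eq.~(\ref{gibbs}) already give the required precision, but $Q_c$ need not have a deterministic order of magnitude. We repair this by capping the entropy.

Let $dm=e^{-U}dx$, let $\|\cdot\|$ be the norm of $L^2(m)$, and put $k_t=e^Up_t$. This is the heat kernel of the self-adjoint operator $L$ in $L^2(m)$ \cite{grig}. For smooth convex $\Phi$ with $\Phi(0)=\Phi'(0)=0$ and bounded $\Phi''$, it obeys
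\begin{equation}
\label{diss}
\frac{d}{dt}\int\Phi(k_t)\,dm=-\int\Phi''(k_t)\,|\nabla k_t|^2dm .
\end{equation}
The choice $\Phi(y)=y-\delta\ln(1+y/\delta)$, which lies between $0$ and $y$, gives
\begin{equation}
\label{energy}
\int_0^\infty dt\int\frac{\delta\,|\nabla k_t|^2}{(k_t+\delta)^2}\,dm\le1,\qquad\delta>0 .
\end{equation}

By (B) we can choose $\Lambda=\Lambda_T$ such that $\varepsilon^2\Lambda\to\infty$ and $P_D\{\Sigma_D\ge\Lambda\}\to1$ uniformly. Put $\delta=e^{-\Lambda}$. Replace $\rho_c$ by $\rho_c+\delta e^{-U}$ in the definitions of $u_c$, $\Sigma_c$, $J_c$, $Q_c$ and $V_c$, and mark the new quantities with a bar. The new function still solves Eq.~(\ref{fp}), so Theorem 1 and Eq.~(\ref{key}) hold with bars. By Eq.~(\ref{gibbs}), $k_{cT}(X_T)/\delta=O_P(1)$, and thus
\[
\bar\Sigma_c=\ln\frac{k_{ct_0}(X_{t_0})+\delta}{k_{cT}(X_T)+\delta}=\Lambda+O_P(1).
\]
For any fixed $c\in[a,b]$, the single-time ratio $\bar J_c/\bar Q_c$ therefore has an error $O_P(\Lambda^{-1/2})=o_P(\varepsilon)$.

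It remains to check the denominator. By the Cauchy-Schwarz inequality and Eq.~(\ref{energy}),
\[
\E_D\int|\bar u_c|\,|u_D-\bar u_D|\,dt=\int dt\int\frac{\delta\,|\nabla k_{ct}|\,|\nabla k_{Dt}|}{(k_{ct}+\delta)(k_{Dt}+\delta)}\,dm\le\frac1{\sqrt{cD}} .
\]
Equation~(\ref{QW}) holds for $\bar Q_c$ with $W=\int\bar u_c\cdot u_D\,dt$, and we have just seen that this equals $\int\bar u_c\cdot\bar u_D\,dt+O_P(1)$. Equations~(\ref{star})--(\ref{Vc}) thus hold with bars throughout, and $\bar V_c=O_P(\Lambda)$. Equations~(\ref{key}) and (\ref{mart}) then give $\ln|\bar Q_c/\Lambda|=O_P(1)$. This proves (A).

Suppose now that $m$ is finite. Then $P_D\{k_{DT}(X_T)\le\delta\}\le\delta\,m(\mathcal M)$ for every $\delta$, so $\Sigma_D=O_P(1)$. The necessity argument applies, with $\varepsilon=1$, to any two fixed values $c\ne D$.

Suppose finally that $m$ is infinite. Elements of the kernel of $L$ in $L^2(m)$ have zero gradient, so they are constant and hence zero. The spectral theorem gives $\|k_t\|\to0$. Since $\E_Dk_{DT}(X_T)=\|k_{DT}\|^2$, condition (B) holds with $\varepsilon=1$.

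For the almost sure limit, start the $DL$ dynamics from the reversible $\sigma$-finite measure $m$. By It\^o's formula, an increment of $k_{ct}(X_t)$ is a martingale increment plus $(c+D)\int Lk_{ct}\,dt$. As in Eq.~(\ref{fb}), $-2D\int Lk_{ct}\,dt$ is a sum of forward and backward martingale increments. On any finite window after time $s$, each of these martingales has mean square at most
\[
2D\int_s^\infty\|\nabla k_{ct}\|^2dt\le(D/c)\,\|k_{cs}\|^2 .
\]
Doob's inequality gives $\E_m\sup_{t\ge s}k_{ct}(X_t)^2\le C\|k_{cs}\|^2\to0$. On $[t_0,\infty)$, the law $P_D$ is absolutely continuous with respect to this stationary measure. Hence $k_{ct}(X_t)\to0$ and $\Sigma_c\to\infty$, $P_D$-almost surely. Theorem 1, with $S\to\infty$ and then $\theta\to0$, completes the proof. \hfill$\square$
\medskip

Our last result gives the sharp constants, for conservative and driven media alike. We say that the entropy production \emph{self-averages} if $\Sigma_1/S(T)\to1$ in $P_1$-probability for a regularly growing function $S$. By this we mean that $S$ is nondecreasing and unbounded, and that $S(t')/S(t)\to1$ whenever $t\to\infty$ and $t'/t\to1$.

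We refine the estimator (\ref{est}) by fitting twice. Compute $D_f(1)$, round it to the nearest positive multiple $c_*$ of $S(\sqrt T)^{-1/4}$, and set $D_*=D_f(c_*)$. This uses no knowledge of $D$.

\medskip
\noindent\textbf{Theorem 4.} \emph{Suppose that the entropy production self-averages. Fix $D>0$, and put $S=S(DT)$ and $D_h=D(1+h\sqrt{2/S})$.}

\emph{(a) Whenever $D_T\to D$, the error $\sqrt{S/2}\,(D_*-D_T)/D$ converges in law under $P_{D_T}$ to a standard Gaussian variable. Moreover $D_*$ differs from the fit $D_f(D)$ by $o_P(S^{-1/2})$.}

\emph{(b) Every fit $\tilde D$ satisfies}
\begin{equation}
\label{lam}
\lim_{K\to\infty}\,\liminf_{T\to\infty}\,\sup_{|h|\le K}\E_{D_h}\min\left\{\frac S2\left(\frac{\tilde D-D_h}{D}\right)^2,\,K\right\}\ge1 .
\end{equation}
\emph{So does every estimator that differs from a fit by $o_P(S^{-1/2})$ under each $P_{D_h}$.}

\emph{(c) Fix $c\ne D$. If a fit converges to $c$ in $P_c$-probability, then for every $\eta>0$}
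\begin{equation}
\label{ld}
P_D\{|\tilde D-c|\le\eta\}\ge\exp\left[-\left(\frac{(c-D)^2}{4cD}+o(1)\right)S(cT)\right].
\end{equation}
\emph{The constant $r=(c-D)^2/4cD$ is optimal: for one such fit, depending on $c$ and $D$, the probability is at most $e^{-(r-\eta)S(cT)}$ for every $\eta$. This fit is single-time if the force is conservative.}

\medskip
\noindent\emph{Proof.} Let $D_T\to D$ and $c=c_T\to D$ be deterministic, and work under $P_{D_T}$. A change of diffusion constant is a rescaling of time, and moving $t_0$ changes the entropy by $O_P(1)$. Hence $\Sigma_{D_T}/S\to1$. Equations~(\ref{VD}) and (\ref{Vc}) give $DV_{D_T}/S\to1$ and $V_c=O_P(S)$. Since $\eta$ is arbitrary in Eq.~(\ref{star}), that equation and Eq.~(\ref{gibbs}) imply
\[
(D_T+c)W\ge D_TV_{D_T}+cV_c-o_P(S).
\]
As $c-D_T\to0$, it follows that
\[
\int|u_c-u_{D_T}|^2dt=V_c+V_{D_T}-2W=o_P(S).
\]
With Eqs.~(\ref{mart}) and (\ref{QW}), we conclude that, in probability,
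\begin{equation}
\label{limits}
\frac{DV_c}{S}\to1,\qquad\frac{DQ_c}{S}\to1,\qquad\frac{M_c}{\sqrt{2S}}-Z_T\to0,\qquad\text{where}\quad Z_T=\frac{M_{D_T}}{\sqrt{2S}} .
\end{equation}
The quadratic variation of the normalized martingale tends to one, so $Z_T$ is asymptotically standard Gaussian by the martingale central limit theorem.

Equations~(\ref{key}) and (\ref{limits}) show that $\sqrt{S/2}\,(D_f(c)-D_T)/D=Z_T+o_P(1)$ for every such sequence $c_T$. The first estimate $D_f(1)$ has an error $O_P(S^{-1/2})$, by Theorem 1 and Eq.~(\ref{gibbs}). This is negligible compared with the rounding mesh. With probability tending to one, $c_*$ is therefore one of the two grid points adjacent to $D_T$. These form two deterministic sequences tending to $D$, which proves (a).

For (b), take $D_T=D$ and $c=D_h$. Under $P_D$, Eqs.~(\ref{ell}) and (\ref{limits}) give
\[
\ln\frac{dP_{D_h,D}}{dP_D}=hZ_T-\frac{h^2}{2}+o_P(1)
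\]
for every real $h$. H\'ajek's local asymptotic minimax theorem \cite{hajek} states that this expansion implies, for arbitrary statistics $Y_T$ and every $K$,
\begin{equation}
\label{hajek}
\sup_{\mathcal I\text{ finite}}\,\liminf_{T\to\infty}\,\max_{h\in\mathcal I}\,\E_{D_h,D}\min\{(Y_T-h)^2,K\}\ge\E\min\{Z^2,K\},
\end{equation}
where $Z$ is standard Gaussian. We apply it to $Y_T=F'/G$, with $F'=\sqrt{S/2}\,(F/D-G)$.

To return to the true laws, let $\psi$ be continuous, with values in $[0,1]$ and compact support in $\mathbb R\setminus\{0\}$. Then $\psi(G)\,[K-(F'/G-h)^2]_+$ is a continuous compactly supported function of $(F',G)$. By (ii), its averages under $P_{D_h}$ and $P_{D_h,D}$ differ by $o(1)$. By Eq.~(\ref{fit}), we may choose $\psi$ so that $\psi(G)=1$ with $P_{D_h}$-probability arbitrarily close to one. Hence the average of $\min\{(Y_T-h)^2,K\}$ under $P_{D_h}$ is at least its average under $P_{D_h,D}$, up to $o(1)$. Equation~(\ref{hajek}) now gives Eq.~(\ref{lam}). The last claim of (b) holds because the loss is bounded and uniformly continuous.

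For (c) we use Bahadur's change of measure argument \cite{bahadur}, with $P_{c,D}$ as the alternative. Write $S'=S(cT)$. Equation~(\ref{limits}), at the true value $c$, shows that under $P_c$
\[
cV_c/S'\to1,\qquad cQ_c/S'\to1,\qquad(J_c-cQ_c)/S'\to0 .
\]
Equation~(\ref{ell}) then gives $\ell/S'\to r$. Also $F-cG\to0$. By (i), both limits hold under $P_{c,D}$.

Again by (i), $G$ cannot tend to zero under $P_{c,D}$ along any subsequence. So $P_{c,D}\{|G|\ge\gamma\}\ge\gamma$ eventually, for some $\gamma>0$. For every $\eta'>0$, the event $\{|\tilde D-c|\le\eta,\ \ell\le(r+\eta')S'\}$ thus eventually has $P_{c,D}$-probability at least $\gamma/2$. Its $P_D$-probability is at least $e^{-(r+\eta')S'}\gamma/2$, which proves Eq.~(\ref{ld}).

Finally, the fit $\tilde D=c+\ell/S'-r$ converges to $c$ under $P_c$. Since $\E_De^\ell=1$, we have $P_D\{\ell\ge(r-\eta)S'\}\le e^{-(r-\eta)S'}$. \hfill$\square$
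\medskip

For conservative forces the hypotheses can be read off the heat kernel, since $\Sigma_1=-\ln k_T(X_T)+O_P(1)$. Condition~(\ref{finite}) holds as soon as $\int k_t|\ln k_t|\,dm$ is finite for all $t>0$. To see this, use $\Phi(y)=(y+\delta)\ln(1+y/\delta)-y$ in Eq.~(\ref{diss}) and let $\delta\to0$.

Suppose that such a medium has a spectral dimension $d_s>0$, in the following sense: $\sup k_t\le t^{-d_s/2+o(1)}$, and $X_t$ lies with probability tending to one in a set $\mathcal B_t$ with $m(\mathcal B_t)\le t^{d_s/2+o(1)}$. As $P_1\{X_t\in\mathcal B_t,\ k_t(X_t)\le\delta\}\le\delta\,m(\mathcal B_t)$, the entropy self-averages with $S(t)=(d_s/2)\ln t$. The optimal asymptotic relative variance is then
\begin{equation}
\frac{4}{d_s\ln T}.
\end{equation}
In $\mathbb R^d$ with a smooth bounded potential and a smooth, bounded, uniformly elliptic diffusivity, Gaussian bounds \cite{aronson} give $d_s=d$. Bounded disorder thus leaves the constant of Ref.~\cite{bdmo} unchanged. By Eq.~(\ref{ld}), the probability that an ergodic fit mistakes $D$ for $c$ is at least $T^{-d(c-D)^2/(8cD)-o(1)}$ in all these media.

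Other media are far more favorable. A constant force in $\mathbb R^d$ gives $S(t)=|f|^2t$. In three-dimensional hyperbolic space with no force, the heat kernel at distance $x$ is $(4\pi t)^{-3/2}(x/\sinh x)\,e^{-t-x^2/4t}$, and $x/t\to2$, so that $S(t)=4t$. In both cases single-time data give an asymptotic variance of order $1/T$. At the other extreme, for the logarithmic trap $U=(\gamma/2)\ln(1+x^2)$ in $\mathbb R^d$, Theorem 3 shows that an ergodic fit exists exactly when $\gamma\le d$.

The scope of these results should be kept in mind. The medium must be known, and $D$ is the bare diffusion constant rather than an effective large-scale one. The lower bounds hold for any deterministic sampling times. The estimators involve time integrals, and we have not quantified the errors due to discrete sampling or imperfect localization. The lower bounds concern the fits (\ref{fit}) only. Squared increments fall outside this class and can do much better \cite{twotime}. Some restriction on how a sum is read out is unavoidable, since the digits of one real number can store a whole discretized trajectory.

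In summary, within this setting the precision of single-time fits is fixed by the entropy that a typical trajectory produces. For conservative forces, an ergodic fit exists exactly when the particle has no equilibrium distribution to reach. When the entropy self-averages to $S$, the best asymptotic relative variance is $2/S$. The slow convergence found in Ref.~\cite{bdmo} arises because free diffusion produces entropy only logarithmically in time.

\end{document}
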